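\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\ve}{\varepsilon}
\newcommand{\lra}{\longrightarrow}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Roughly convex functions and optimal regret\\ in Gromov hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
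\maketitle

\begin{abstract}
We determine, up to a universal constant, the minimax regret of online convex optimization with full information in the class of geodesic $\delta$-hyperbolic spaces. On a ball of radius $D \ge \delta$, for $T$ losses which are $L$-Lipschitz and convex along geodesics up to an error $\ve \le LD$, it is of order $LD\sqrt{T}+(\ve+L\delta)T$. Nothing is assumed about the dimension or the local structure of the space. Randomized strategies achieve the same bound for roughly quasiconvex losses, a class stable under quasi-isometries. On hyperbolic groups they achieve $O(LD\sqrt{T})$, with a constant depending on the Cayley graph and on $\ve/L$. We also obtain Jensen's inequality and a law of large numbers for minimization problems, both with an additive error $O(\ve+L\delta)$.
\end{abstract}

\section{Introduction}

This article takes up the program, initiated by Ohta \cite{Ohyp,Obary,Ounb}, of developing convex optimization on Gromov hyperbolic spaces. Recall from \cite{Gr} that a metric space $(X,d)$ is \emph{$\delta$-hyperbolic} if the Gromov product $(x|y)_p:=\{d(p,x)+d(p,y)-d(x,y)\}/2$ satisfies
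\begin{equation}\label{eq:hyp}
(x|z)_p \ge \min\{(x|y)_p,(y|z)_p\}-\delta \qquad \text{for all } p,x,y,z \in X.
\end{equation}
Such a space is negatively curved at large scales and arbitrary below the scale $\delta$. It may be non-Riemannian or infinite-dimensional, and its distance functions need not be convex.

The results in \cite{Ohyp,Obary,Ounb} adapt the proximal point method, which works very well in $\CAT(0)$-spaces (see \cite{Ba,St}). In a hyperbolic space every proximal step commits an error, and the resulting estimates involve fractional powers of $\delta$. For instance, the law of large numbers in \cite[Theorem~6.1]{Obary} approximates a barycenter with a mean squared error of order $D^{3/2}\delta^{1/2}$, provided that the iterates stay in a set of diameter $D$. Ohta asked for a suitable class of ``roughly convex functions'' containing the distance functions, and for estimates with a better dependence on $\delta$ and $D$ \cite[Remark~6.3]{Obary}. He later asked for a notion of convexity preserved by quasi-isometries, and for a theory on hyperbolic groups \cite[\S 4.3]{Ounb}. Behind these questions lies a basic one: \emph{how well can convex optimization be done in a hyperbolic space, by any method?}

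We answer it in the online model \cite{Zi}, which contains stochastic optimization and the approximation of barycenters as special cases. Let $X$ be geodesic and $B \subset X$ be a closed ball of radius $D$. In each round $t=1,\ldots,T$ we choose a point $x_t \in B$, possibly at random, and then an $L$-Lipschitz loss function $f_t$ is revealed in its entirety. The \emph{regret} is
\[ \Reg_T:=\sum_{t=1}^T \E[f_t(x_t)] -\inf_{u \in B}\sum_{t=1}^T f_t(u). \]
We call a function \emph{$\ve$-convex} (resp.\ \emph{$\ve$-quasiconvex}) if it is convex (resp.\ quasiconvex) along minimal geodesics up to an additive error $\ve$. Our main result (Theorem~\ref{th:main}) is that, for $\ve$-quasiconvex losses, there is a randomized strategy with
\begin{equation}\label{eq:main}
\Reg_T \le C\big\{ LD\sqrt{T}+(\ve+L\delta)T \big\}
\end{equation}
for a universal constant $C$. For $\ve$-convex losses the strategy can be made deterministic. The first term is the optimal regret on an interval of the real line. Thus the passage from an interval to an arbitrary hyperbolic space costs $O(L\delta)$ per round, independently of $D$ and $T$. In the worst case over spaces, every term in \eqref{eq:main} is necessary when $\delta \le D$ and $\ve \le LD$ (Proposition~\ref{pr:lower}). The optimal strategy is not computationally efficient. At the price of replacing $\sqrt{T}$ with $\sqrt{T\log T}$, we give a randomized one which runs in polynomial time, given an approximate minimizer of each loss (Theorem~\ref{th:poly}).

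Rough quasiconvexity is stable under quasi-isometries (Proposition~\ref{pr:QI}), and it makes sense for functions on a hyperbolic group. There we remove the linear term altogether and obtain $\Reg_T=O(LD\sqrt{T})$, with a constant depending only on the Cayley graph and $\ve/L$ (Corollary~\ref{cr:group}). We also show that every finitely supported measure has a point at which Jensen's inequality holds, up to $O(\ve+L\delta)$, for all $L$-Lipschitz $\ve$-convex functions at once (Theorem~\ref{th:Jensen}). From these results we deduce a law of large numbers for minimization problems on separable spaces (Theorem~\ref{th:LLN}).

The two natural reductions to the $\CAT(0)$-theory do not give \eqref{eq:main}. Approximating $n$ points by a tree costs $O(\delta\log n)$ \cite[\S 6]{Gr}, and even on a tree an $\ve$-convex function can be at distance of order $\sqrt{\ve}$ from all convex functions (Example~\ref{ex:HU}). We use instead the following observation. Let $o$ be the center of $B$ and $z_t$ be a minimizer of $f_t$. Along a geodesic from $o$ to a competitor $u$, the function $f_t$ is roughly nondecreasing after time $(z_t|u)_o$. Hence the only useful part of this unknown geodesic is the part that it shares with the geodesics from $o$ to the points $z_t$, and this part can be followed online by a family of experts with a small, essentially one-dimensional, entropy. To avoid a logarithmic loss, we first follow only the parts shared with many $z_t$, and then refine.

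We briefly discuss related work. Curvature-independent regret bounds on Hadamard manifolds were obtained in \cite{RMP} by implicit updates, and in \cite{SS} for horospherically convex losses. Exponential weights were combined with barycenters in metric spaces in \cite{Pa}. For deterministic methods which see only subgradients, the complexity on real hyperbolic spaces grows with the radius \cite{CB}; our strategies use nonlocal information. We are not aware of earlier regret bounds on general Gromov hyperbolic spaces. Several of our tools come from learning theory. Experts indexed by their update times appear in \cite{BPS}, hierarchies of learners in \cite{CGGG}, and the second-order weight update in \cite{CMS}. The idea of removing a logarithm by finding a large \emph{fraction} of good experts is that of the fractional covers in \cite{ABD}.

The article is arranged as follows. Section~\ref{sc:pre} collects tools on hyperbolic spaces and on prediction with experts. We introduce roughly convex functions in Section~\ref{sc:conv} and prove Jensen's inequality in Section~\ref{sc:Jensen}. Sections~\ref{sc:reg}, \ref{sc:group} and \ref{sc:LLN} deal with the regret bounds, hyperbolic groups, and the law of large numbers.

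\section{Preliminaries}\label{sc:pre}

We write $a \wedge b$ and $a \vee b$ for the minimum and the maximum, $[a]_+:=a \vee 0$, and $\mu(f):=\int f \,d\mu$. The letter $C$ denotes universal constants which may change from line to line.

\subsection{Gromov hyperbolic spaces}

Throughout, $(X,d)$ is a geodesic $\delta$-hyperbolic space, and all geodesics are minimal. We denote by $[x,y]$ any geodesic from $x$ to $y$. We need only the following standard facts (see \cite{BH,Va}), whose proofs we include to fix the constants.

\begin{lemma}\label{lm:geo}
\begin{enumerate}[{\rm (i)}]
\item For $p,x,y \in X$, there is $w \in [x,y]$ such that
\[ d(x,w)=d(x,p)-(x|y)_p, \quad d(y,w)=d(y,p)-(x|y)_p, \quad d(p,w) \le (x|y)_p+2\delta. \]
\item Let $\gamma,\eta$ be unit speed geodesics from $o$ to $u,z$, respectively. If $0 \le r \le (z|u)_o$, then $d(\gamma(r),\eta(r)) \le 4\delta$.
\item In the same situation, if $(z|u)_o \le r \le r' \le d(o,u)$, then $(z|\gamma(r'))_{\gamma(r)} \le \delta$.
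\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two prescribed distances are nonnegative and add up to $d(x,y)$, so they determine $w$. Then $(x|p)_w=(y|p)_w=\{d(p,w)-(x|y)_p\}/2$, and this is at most $(x|y)_w+\delta=\delta$.

(ii) Since $(\gamma(r)|u)_o=(z|\eta(r))_o=r$, two applications of \eqref{eq:hyp} give $(\gamma(r)|\eta(r))_o \ge r-2\delta$.

(iii) For $p=\gamma(r)$ we have $(o|z)_p-(z|u)_p=r-(z|u)_o \ge 0$ and $(o|u)_p=0$. Thus $(z|u)_p \le \delta$ by \eqref{eq:hyp}, while $(z|\gamma(r'))_p \le (z|u)_p$ by the triangle inequality.
\end{proof}

\subsection{Prediction with experts}

In each round a learner chooses a probability measure $\pi_t$ on a finite set $E$ of \emph{experts}, and then observes their losses $\ell_t:E \lra \R$. The following bound for \emph{exponential weights} is classical \cite[Theorem~2.3]{CL}.

\begin{lemma}[Exponential weights]\label{lm:EW}
Given $\Delta>0$, suppose that each $\ell_t$ takes values in an interval of length $\Delta$. Then the learner can ensure, for all $n \ge 1$ simultaneously,
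\[ \sum_{t=1}^n \pi_t(\ell_t) \le \min_{c \in E}\sum_{t=1}^n \ell_t(c) +2\Delta\sqrt{n\log|E|}. \]
\end{lemma}

We also need a hierarchical bound in which only the fluctuations of the good experts appear. We apply the update of \cite{CMS} at every node of a tree, and hand its second-order term down to the next level as a correction of the loss (cf.\ \cite{SL}).

\begin{lemma}[Hierarchical aggregation]\label{lm:tree}
Let $E=E_1 \times \cdots \times E_J$, and let $\eta_1,\ldots,\eta_J>0$ satisfy $\sum_j \eta_j \le 1/20$. Suppose that, after round $t$, the learner observes functions $\ell_t,b_t^1,\ldots,b_t^J:E \lra [-1,1]$, where $b_t^j(c)$ depends only on $c_1,\ldots,c_{j-1}$. Then the learner can ensure
\begin{align*}
\sum_{t=1}^T \pi_t(\ell_t)
&\le \max_{c \in G_1 \times \cdots \times G_J} \sum_{t=1}^T \bigg\{ \ell_t(c)+3\sum_{j=1}^J \eta_j \big( \ell_t(c)-b_t^j(c) \big)^2 \bigg\}
 +\sum_{j=1}^J \frac{1}{\eta_j}\log\frac{|E_j|}{|G_j|}
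\end{align*}
for all nonempty subsets $G_j \subset E_j$ simultaneously.
\end{lemma}

\begin{proof}
Put $h_t^0:=\ell_t$ and $h_t^j:=h_t^{j-1}+\eta_j(h_t^{j-1}-b_t^j)^2$. The functions $P^j:=h_t^j-\ell_t \ge 0$ satisfy
$P^j \le (1+2\eta_j)P^{j-1}+2\eta_j(\ell_t-b_t^j)^2$
as long as $P^{j-1} \le 1$. Since $2\prod_j(1+2\eta_j) \le 3$, induction gives
\begin{equation}\label{eq:P}
0 \le h_t^j-\ell_t \le 3\sum_{i=1}^j \eta_i(\ell_t-b_t^i)^2 \le \frac{3}{5}.
\end{equation}

To each $v=(c_1,\ldots,c_{j-1})$ and $e \in E_j$ we attach a weight $w_t(v,e)$, with $w_1=1$. Let $\pi_t$ be the law obtained by drawing $c_1,c_2,\ldots$ successively with probabilities proportional to these weights, and denote its conditional expectations by $\pi_t(\,\cdot\,|v)$. The weights are updated by
\[ w_{t+1}(v,e):=w_t(v,e)\{1-\eta_j y_t(v,e)\}, \qquad y_t(v,e):=\pi_t(h_t^{j-1}|v,e)-b_t^j(v). \]
Note that $\eta_j|y_t| \le 1/2$ by \eqref{eq:P}. On the one hand, $1-x \le \exp(-x)$ implies
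\[ \sum_{e \in E_j} w_{T+1}(v,e) \le |E_j| \exp\bigg( {-}\eta_j \sum_t \big\{ \pi_t(h_t^{j-1}|v)-b_t^j(v) \big\} \bigg). \]
On the other hand, we have $\log(1-x) \ge -x-x^2$ for $|x| \le 1/2$, and $y_t(v,e)^2 \le \pi_t((h_t^{j-1}-b_t^j)^2|v,e)$. Hence
\[ w_{T+1}(v,e) \ge \exp\bigg( {-}\eta_j \sum_t \big\{ \pi_t(h_t^j|v,e)-b_t^j(v) \big\} \bigg). \]
Summing this over $e \in G_j$ and comparing, we find
\[ \sum_t \pi_t(h_t^{j-1}|v) \le \max_{e \in G_j}\sum_t \pi_t(h_t^j|v,e)+\frac{1}{\eta_j}\log\frac{|E_j|}{|G_j|}. \]
It remains to apply this for $j=1,\ldots,J$ in turn and to use \eqref{eq:P}.
\end{proof}

\section{Roughly convex functions}\label{sc:conv}

Fix $o \in X$ and $D>0$. Let $B$ and $2B$ be the closed balls with center $o$ and radii $D$ and $2D$. Every geodesic with endpoints in $B$ lies in $2B$.

\begin{definition}[Rough convexity]\label{df:conv}
Let $\ve \ge 0$. A function $f$ is \emph{$\ve$-convex} along a constant speed geodesic $\gamma:[0,1] \lra X$ from $x$ to $y$ if
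\[ f\big( \gamma(t) \big) \le (1-t)f(x)+tf(y)+\ve \]
for all $t \in [0,1]$. It is \emph{$\ve$-quasiconvex} along $\gamma$ if $f(\gamma(t)) \le (f(x) \vee f(y))+\ve$ for all $t$. For $L>0$, we denote by $\cC(L,\ve)$ (resp.\ $\cQ(L,\ve)$) the set of $L$-Lipschitz functions on $2B$ which are $\ve$-convex (resp.\ $\ve$-quasiconvex) along every geodesic with endpoints in $B$.
\end{definition}

Clearly $\cC(L,\ve) \subset \cQ(L,\ve)$. The former class is closed under averaging, whereas the latter is not in general.

\begin{example}\label{ex:conv}
\begin{enumerate}[(a)]
\item The distance function $d(z,\cdot)$ belongs to $\cC(1,2\delta)$. Indeed, for $w=\gamma(t)$, we may assume $(x|z)_w \le \delta$ by \eqref{eq:hyp} and symmetry. Then
\[ d(z,w)-2\delta \le d(z,x)-td(x,y) \le (1-t)d(z,x)+td(z,y). \]
\item Consequently, $\psi(d(z,\cdot)) \in \cQ(L,2L\delta)$ for every nondecreasing $L$-Lipschitz function $\psi$. This covers bounded robust losses such as truncated distances.
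\item If $f$ is $L$-Lipschitz and any two points are joined by \emph{some} geodesic along which $f$ is convex (the setting of \cite{Ohyp,Ounb}), then $f \in \cC(L,4L\delta)$ by Lemma~\ref{lm:geo}(ii).
\end{enumerate}
\end{example}

Rough convexity is destroyed by bi-Lipschitz changes of variable, already on $\R$. Rough quasiconvexity behaves better.

\begin{proposition}[Stability under quasi-isometries]\label{pr:QI}
Let $Y$ be a geodesic space and $\Phi:Y \lra X$ be a quasi-isometric embedding with multiplicative constant $A$ and additive constant $b$. Let $f:X \lra \R$ be $L$-Lipschitz and $\ve$-quasiconvex along all geodesics. Then $f \circ \Phi$ is within $Lb$ of an $LA$-Lipschitz function which is $(\ve+LM)$-quasiconvex along all geodesics of $Y$, where $M$ depends only on $\delta,A,b$.
\end{proposition}

\begin{proof}
The function $g(y):=\inf_{y'}\{f(\Phi(y'))+LA\,d_Y(y,y')\}$ is $LA$-Lipschitz and satisfies $f \circ \Phi-Lb \le g \le f \circ \Phi$. If $w \in [x,y] \subset Y$, then $\Phi(w)$ is within $M'=M'(\delta,A,b)$ of $[\Phi(x),\Phi(y)]$ by the stability of quasi-geodesics \cite[Theorem~III.H.1.7]{BH}. Thus $g(w) \le (g(x) \vee g(y))+\ve+L(M'+b)$.
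\end{proof}

On an interval, an $\ve$-convex function is within $O(\ve)$ of a convex function by the Hyers--Ulam theorem \cite{HU}. This fails on trees.

\begin{example}[Failure of the Hyers--Ulam stability]\label{ex:HU}
Attach a leg $\{(a,b) \mid 0 \le b \le 1\}$ to every point $(a,0)$ of the segment $[0,1] \times \{0\}$. On the resulting $\R$-tree, consider the $1$-Lipschitz function
\[ f(a,b):=\frac{a^2}{2}+[a-\sigma]_+\, b, \qquad 0<\sigma \le \frac{1}{2}. \]
Along the geodesic from $(a',1)$ to $(a,1)$ with $a'<a$, its slope is first $-[a'-\sigma]_+$, then $x$ for $x \in [a',a]$, and finally $[a-\sigma]_+$. Replacing $x$ with $x \wedge [a-\sigma]_+$ produces a convex function between $f-\sigma^2/2$ and $f$. Thus $f$ is $\ve$-convex with $\ve=\sigma^2/2$.

Now let $g$ be convex along geodesics with $|f-g| \le \theta$. For $a \in [\sigma,1]$, the left derivative of $g(\cdot,0)$ at $a$ is at most $g(a,1)-g(a,0) \le a-\sigma+2\theta$. Integrating over $[\sigma,1]$ yields $(1-\sigma)(\sigma-2\theta) \le 2\theta$. Therefore $\theta \ge \sigma/6=\sqrt{2\ve}/6$.
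\end{example}

The next estimate is the only place where our regret bounds use quasiconvexity.

\begin{lemma}[Key estimate]\label{lm:key}
Let $f \in \cQ(L,\ve)$, and let $z \in B$ satisfy $f(z) \le \inf_B f+L\delta$. For a unit speed geodesic $\gamma$ from $o$ to $u \in B$ and $0 \le r \le r' \le d(o,u)$, we have
\[ f\big( \gamma(r) \big) \le f\big( \gamma(r') \big)+L\big[ (z|u)_o-r \big]_+ +\ve+4L\delta. \]
\end{lemma}

\begin{proof}
Put $a:=(z|u)_o$. If $r \ge a$, then $\gamma(r)$ is within $3\delta$ of $[z,\gamma(r')]$ by Lemma~\ref{lm:geo}(i), (iii), and $f \le f(\gamma(r'))+L\delta+\ve$ on this geodesic. If $r<a \le r'$, we apply this with $r$ replaced by $a$ and use the Lipschitz continuity on $[r,a]$. If $r'<a$, the Lipschitz continuity alone suffices.
\end{proof}

\section{Jensen's inequality}\label{sc:Jensen}

In complete $\CAT(0)$-spaces, the barycenter satisfies Jensen's inequality for lower semi-continuous convex functions \cite{St}. By Example~\ref{ex:HU}, approximation by convex functions cannot give the following counterpart, even on trees. The hypothesis $\delta>0$ is harmless, since $\delta$ can always be increased.

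\begin{theorem}[Jensen's inequality]\label{th:Jensen}
Assume $\delta>0$. For every finitely supported probability measure $\mu$ on $B$, there is a point $\beta(\mu) \in B$ such that
\[ f\big( \beta(\mu) \big) \le \mu(f)+2\ve+13L\delta \]
for all $L>0$, $\ve \ge 0$ and $f \in \cC(L,\ve)$.
\end{theorem}

In the proof, each function is understood to come with its own constants $L,\ve$. We say that $f$ is \emph{high} at $x \in B$ if $f(x)>\mu(f)+\ve+8L\delta$, and we fix a point $y_f \in \supp\mu$ with $f(y_f) \le \mu(f)$.

\begin{lemma}\label{lm:high}
If two roughly convex functions $f,g$ as above are both high at $x$, then $(y_f|y_g)_x>\delta$.
\end{lemma}

\begin{proof}
Put $F:=f(x)-\ve-5L\delta$, so that $F>\mu(f)+3L\delta$. Let $y$ attain
\[ s:=\max_{u \in \supp\mu \setminus \{x\}} \frac{F-f(u)}{d(x,u)}. \]
Since $f(y_f)<F$, we have $0<s \le L$. Moreover, $f(y)<F$ implies $b:=d(x,y)>5\delta$. By definition, $f(u) \ge F-sd(x,u)$ on $\supp\mu$.

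Set $K_f:=\{u \in \supp\mu \mid (u|y)_x>3\delta\}$. For $u \in \supp\mu \setminus K_f$, put $a:=d(x,u)$ and $\rho:=(u|y)_x \le 3\delta$. The point $w \in [u,y]$ in Lemma~\ref{lm:geo}(i) satisfies $d(x,w) \le 5\delta$, and hence $f(w)-\ve \ge F$. The $\ve$-convexity then gives
\[ (a+b-2\rho)F \le (b-\rho)f(u)+(a-\rho)(F-sb). \]
As $a \ge \rho$ and $b>\rho$, it follows that
\begin{equation}\label{eq:sub}
f(u) \ge F+s(a-\rho) \ge F+sd(x,u)-3L\delta.
\end{equation}
The first inequality in \eqref{eq:sub} shows $f \ge F$ on $\supp\mu \setminus K_f$, thereby $y_f \in K_f$. Integrating our two lower bounds of $f$, we obtain
\[ 0>\mu(f)-F+3L\delta \ge s\bigg\{ \int_{X \setminus K_f} d(x,u)\,\mu(du)-\int_{K_f} d(x,u)\,\mu(du) \bigg\}. \]
Thus $K_f$ carries more than half of the measure $d(x,\cdot)\mu$. The same holds for $K_g$, and so there is $u \in K_f \cap K_g$. By \eqref{eq:hyp}, both $(y_f|u)_x$ and $(u|y_g)_x$ exceed $2\delta$, and then $(y_f|y_g)_x>\delta$.
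\end{proof}

We conclude by the extremal argument familiar from the Helly property of subtrees and of quasiconvex sets (cf.\ \cite{CDV}).

\begin{proof}[Proof of Theorem~\ref{th:Jensen}]
For each $f$, let $\gamma_f$ be a unit speed geodesic from $o$ to $y_f$, and let $r_f \in [0,D]$ be the first time at which $f$ is not high at $\gamma_f(r_f)$. Choose $g$ with $r_g \ge \sup_f r_f-\delta$, and put $\beta(\mu):=\gamma_g(r_g)$.

Given $f \in \cC(L,\ve)$, set $a:=(y_f|y_g)_o$. Suppose first $r_g>a$. For $r \in [a,r_g)$, the function $g$ is high at $\gamma_g(r)$, while $(y_f|y_g)_{\gamma_g(r)} \le \delta$ by Lemma~\ref{lm:geo}(iii). Hence $f$ is not high at $\gamma_g(r)$ by Lemma~\ref{lm:high}, and by continuity it is not high at $\beta(\mu)$.

Suppose next $r_g \le a$, and put $r:=r_f \vee r_g \le r_g+\delta$. The point $\gamma_f(r)$ lies between $\gamma_f(r_f)$ and $y_f$, so that $f(\gamma_f(r)) \le \mu(f)+2\ve+8L\delta$. It is within $5\delta$ of $\beta(\mu)$ by Lemma~\ref{lm:geo}(ii), which completes the proof.
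\end{proof}

\section{Regret bounds}\label{sc:reg}

A \emph{strategy} assigns to $f_1,\ldots,f_{t-1}$ a finitely supported probability measure $p_t$ on $B$. It may depend on $X$, $o$ and the parameters $D,L,\delta,\ve,T$, and is \emph{deterministic} if every $p_t$ is a Dirac mass. For $V \subset B$ we put
\[ \Reg_T(V):=\sum_{t=1}^T p_t(f_t)-\inf_{u \in V}\sum_{t=1}^T f_t(u), \qquad \Reg_T:=\Reg_T(B). \]

\begin{theorem}[Optimal regret]\label{th:main}
Let $(X,d)$ be a geodesic $\delta$-hyperbolic space and $T \ge 1$.
\begin{enumerate}[{\rm (i)}]
\item There is a strategy, independent of $\ve$, such that
\[ \Reg_T \le C\big\{ LD\sqrt{T}+(\ve+L\delta)T \big\} \]
for all $f_1,\ldots,f_T \in \cQ(L,\ve)$.
\item There is a deterministic strategy satisfying a bound of the same form for all $f_1,\ldots,f_T \in \cC(L,\ve)$.
\end{enumerate}
\end{theorem}

The assertion (ii) follows from (i) by playing $\beta(p_t)$, where we apply Theorem~\ref{th:Jensen} with $\delta \vee (D/\sqrt{T})$ in place of $\delta$.

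For (i), we rescale so that $D=L=1$, and subtract constants so that $f_t(o)=0$. Then $|f_t| \le 1$ on $B$. By appending zero losses and increasing $\delta$, which affects only $C$, we can assume
\[ T=64^q \quad (q \ge 1), \qquad T^{-1/2} \le \delta \le 1 \]
(for $\delta>1$ the trivial bound $\Reg_T \le 2T$ suffices). Set
\[ \kappa:=\ve+4\delta, \qquad J:=2q, \qquad H:=3q, \]
so that $2^J=T^{1/3}$, $2^H=\sqrt{T}$ and $\sqrt{T} \le \kappa T$. We have to achieve $\Reg_T \le C\kappa T$.

After round $t$, we choose $z_t \in B$ with $f_t(z_t) \le \inf_B f_t+\delta$ and a unit speed geodesic $\gamma_t$ from $o$ to $z_t$. We extend $\gamma_t$ to $[0,1]$ by letting it stay at $z_t$.

\subsection{Following a competitor}

Fix $u \in B$ and a unit speed geodesic $\gamma:[0,R] \lra B$ from $o$ to $u$. Put
\[ a_t:=(z_t|u)_o \in [0,R], \qquad \varphi_t:=f_t \circ \gamma. \]
These objects enter only the analysis and are unknown to the strategy. For $0 \le j \le H$, divide $\{1,\ldots,T\}$ into $4^j$ consecutive \emph{$j$-blocks} of length $n_j:=4^{-j}T$. Define $m_j(t)$ as the $n_j$-th largest of the numbers $a_s$, where $s$ runs over all $j$-blocks preceding that of $t$. On the first block we set $m_j(t):=0$. Then $m_j(t)$ is constant on $j$-blocks and nondecreasing in both $t$ and $j$. Note that $m_0=0$ and $m_H(t)=\max_{s<t}a_s$.

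For a sequence $m=(m(t))_t$ in $[0,R]$, we write $\Lambda(m):=\sum_t \varphi_t(m(t))$. In particular, $\Lambda(R)=\sum_t f_t(u)$.

\begin{lemma}\label{lm:track}
If $m_j(t) \le m(t) \le R$ for all $t$, then
\begin{align}
\Lambda(m_j) &\le \Lambda(m)+2n_j+\kappa T, \label{eq:first}\\
\sum_t \big\{ \varphi_t(m_j(t))-\varphi_t(m(t)) \big\}^2 &\le 4n_j+2\kappa T+\Lambda(m)-\Lambda(m_j). \label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
For $r>0$, there are at most $2n_j$ rounds $t$ with $m_j(t)<r \le a_t$. Indeed, consider the block of the last such round. It contains $n_j$ rounds, and fewer than $n_j$ rounds $s$ in the earlier blocks have $a_s \ge r$. Integrating over $r \in (0,1]$ gives $\sum_t [a_t-m_j(t)]_+ \le 2n_j$.

Hence, by Lemma~\ref{lm:key}, the numbers $Y_t:=\varphi_t(m_j(t))-\varphi_t(m(t)) \in [-1,1]$ satisfy $\sum_t [Y_t]_+ \le 2n_j+\kappa T$. This implies \eqref{eq:first}, and also \eqref{eq:second} because $Y_t^2 \le |Y_t|=2[Y_t]_+-Y_t$.
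\end{proof}

We next construct experts which follow these sequences without knowing $u$. For $1 \le j \le H$, let $E_j$ be the set of all lists $c=(\tau_i,s_i)_{i=1}^{2^j}$ with
\[ \tau_i \in \{0,n_j,2n_j,\ldots,T\}, \qquad s_i \in \{1,\ldots,T\}. \]
In round $t$, the expert $c$ proposes the point $x_t(c):=\gamma_{s_i}(i2^{-j})$, where $i$ is the largest index with $s_i \le \tau_i<t$. If there is no such index, then $x_t(c):=o$. This point depends only on $f_1,\ldots,f_{t-1}$.

\begin{lemma}[Many good experts]\label{lm:good}
For $1 \le j \le H$ and $0 \le k \le H$, there is a nonempty set $G_j \subset E_j$ with $\log(|E_j|/|G_j|) \le 4j2^j$ such that
\[ d\big( x_t(c),\gamma(m_{j \wedge k}(t)) \big) \le 2^{-j}+4\delta \]
for all $c \in G_j$ and all $t$.
\end{lemma}

\begin{proof}
The sequence $m:=m_{j \wedge k}$ is nondecreasing, constant on $j$-blocks, and at most $m_j$. Let $\tau_i$ be the number of rounds with $m(t)<i2^{-j}$. This is a multiple of $n_j$, and $\tau_i<t$ holds if and only if $m(t) \ge i2^{-j}$.

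If $\tau_i<T$, then $m_j(\tau_i+1) \ge i2^{-j}$, so at least $n_j$ indices $s \le \tau_i$ satisfy $a_s \ge i2^{-j}$. We allow $s_i$ to be any of them. If $\tau_i=T$, we allow any $s_i$. Let $G_j$ be the set of lists obtained in this way. For each $i$, the allowed pairs form a fraction at least $4^{-j}(4^j+1)^{-1} \ge \exp(-4j)$ of all pairs, which gives the bound on $|G_j|$.

Take $c \in G_j$ and put $i:=\lfloor 2^j m(t) \rfloor$. If $i=0$, then $x_t(c)=\gamma(0)$. Otherwise $x_t(c)=\gamma_{s_i}(i2^{-j})$, and this is within $4\delta$ of $\gamma(i2^{-j})$ by Lemma~\ref{lm:geo}(ii).
\end{proof}

The point of this lemma is that $4j2^j$ does not depend on $T$, although $|E_j|$ does.

\subsection{Proof of Theorem~\ref{th:main}}

\emph{The strategy.} Put $\Delta:=2^{1-J}+8\delta$. For each $e \in E_J$, we run exponential weights over $E_H$, where $e' \in E_H$ plays $x_t(e')$ if $d(x_t(e'),x_t(e)) \le \Delta$, and plays $x_t(e)$ otherwise. Denote the resulting measure on $B$ by $p_t^e$. It is supported within distance $\Delta$ of $x_t(e)$.

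We combine these measures by Lemma~\ref{lm:tree}, applied to $E_1 \times \cdots \times E_J$ with
\[ \ell_t(c):=p_t^{c_J}(f_t), \qquad b_t^j(c):=f_t\big( x_t(c_{j-1}) \big), \qquad \eta_j:=\frac{2^{3j/2}}{40\sqrt{T}}, \]
where $x_t(c_0):=o$. Since $2^{3J/2}=\sqrt{T}$, we have $\sum_j \eta_j \le 1/20$. Our strategy is $p_t:=\sum_c \pi_t(\{c\})\,p_t^{c_J}$, for which $p_t(f_t)=\pi_t(\ell_t)$.

\medskip
\emph{The analysis.} Given $u \in B$, choose $k \in \{0,\ldots,J\}$ minimizing $\Lambda(m_k)$. Then
\begin{equation}\label{eq:var}
\sum_t \big\{ \varphi_t(m_{j \wedge k}(t))-\varphi_t(m_k(t)) \big\}^2 \le 4n_j+2\kappa T
\end{equation}
for all $j$. Indeed, this follows from \eqref{eq:second} if $j<k$, and is trivial otherwise. Take the sets $G_j$ of Lemma~\ref{lm:good} for this $k$, and let $c \in G_1 \times \cdots \times G_J$.

For $e' \in G_H$, both $x_t(e')$ and $x_t(c_J)$ are within $\Delta/2$ of $\gamma(m_k(t))$. Hence, in the definition of $p_t^{c_J}$, the expert $e'$ always plays $x_t(e')$, which is within $2^{-H}+4\delta \le 5\delta$ of $\gamma(m_k(t))$. Since $\log|E_H| \le 3\sqrt{T}\log T$, Lemma~\ref{lm:EW} yields
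\begin{equation}\label{eq:leaf}
\sum_t \ell_t(c) \le \Lambda(m_k)+5\delta T+C(T^{-1/3}+\delta)T^{3/4}\sqrt{\log T} \le \Lambda(m_k)+C\kappa T.
\end{equation}
Moreover, we have
\[ \big| \ell_t(c)-\varphi_t(m_k(t)) \big| \le \frac{3\Delta}{2}, \qquad
 \big| b_t^j(c)-\varphi_t(m_{(j-1) \wedge k}(t)) \big| \le 2^{1-j}+4\delta \]
for $1 \le j \le J$. Together with \eqref{eq:var} and $\delta^2 \le \kappa$, these imply
\begin{equation}\label{eq:fluc}
\sum_t \big( \ell_t(c)-b_t^j(c) \big)^2 \le C(4^{-j}+\kappa)T.
\end{equation}
Substituting \eqref{eq:leaf} and \eqref{eq:fluc} into Lemma~\ref{lm:tree}, we obtain
\begin{align*}
\sum_t p_t(f_t)
&\le \Lambda(m_k)+C\kappa T+C\sum_{j=1}^J \bigg\{ \eta_j(4^{-j}+\kappa)T+\frac{j2^j}{\eta_j} \bigg\} \\
&\le \Lambda(m_k)+C\kappa T+C\sqrt{T}\sum_{j \ge 1} j2^{-j/2}.
\end{align*}
Therefore, for a universal constant $C_1$,
\begin{equation}\label{eq:strong}
\sum_t p_t(f_t) \le \min_{0 \le j \le J}\Lambda(m_j)+C_1\kappa T.
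\end{equation}
Finally, $\Lambda(m_J) \le \sum_t f_t(u)+2T^{1/3}+\kappa T$ by \eqref{eq:first}. Since $u \in B$ was arbitrary, we conclude $\Reg_T \le C\kappa T$. \qed

\subsection{A polynomial time strategy}

The strategy above uses superpolynomially many experts. A bisection of the radius avoids this at the cost of a logarithm.

\begin{theorem}[Polynomial time]\label{th:poly}
For $T \ge 2$, there is a strategy such that
\[ \Reg_T \le C\big\{ LD\sqrt{T\log T}+(\ve+L\delta)T \big\} \]
for all $f_1,\ldots,f_T \in \cQ(L,\ve)$. Besides the approximate minimizers $z_t$, it needs only polynomially many in $T$ operations on real numbers and evaluations of $d$, $f_t$ and $\gamma_t$.
\end{theorem}

\begin{proof}
We keep the normalization and put $z_0:=o$, $\gamma_0 \equiv o$, $a_0:=0$. For each dyadic interval $I=[\alpha,\alpha+2^{-j}) \subset [0,1)$ with $0 \le j \le H$ and each $s \in \{0,\ldots,T\}$, we define a strategy $\sA(I,s)$ acting in the rounds $t>s$.

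If $j=H$, it always plays $\gamma_s(\alpha)$. If $j<H$, let $I^-,I^+$ be the left and right halves of $I$. Then $\sA(I,s)$ runs exponential weights over the experts $s' \in \{s,\ldots,T\}$. The expert $s'$ follows $\sA(I^-,s)$ for $t \le s'$. For $t>s'$, it follows $\sA(I^+,s')$ if $d(\gamma_{s'}(\alpha),\gamma_s(\alpha)) \le 8\delta$, and continues with $\sA(I^-,s)$ otherwise.

We use $\sA([0,1),0)$. There are $O(T^{3/2})$ strategies $\sA(I,s)$, each with at most $T+1$ experts, which proves the claim about complexity. By downward induction on $j$, all points played by $\sA(I,s)$ are within $2^{-j}+8\delta(H-j)$ of $\gamma_s(\alpha)$.

Given $u$, let $s(\alpha)$ be the least $s$ with $a_s \ge \alpha$ for $\alpha \in [0,1)$. We put $s(\alpha):=T$ if there is none or if $\alpha=1$. For each $j$, the sets $W_I:=\{t \mid s(\alpha)<t \le s(\alpha+2^{-j})\}$ partition $\{1,\ldots,T\}$. Denote by $S_I$ the total loss of $\sA(I,s(\alpha))$ during $W_I$, which is an initial segment of its rounds.

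Consider its expert $s'=s(\alpha+2^{-j-1})$. If $s'<T$, then both $\gamma_{s'}(\alpha)$ and $\gamma_{s(\alpha)}(\alpha)$ are within $4\delta$ of $\gamma(\alpha)$, and the switch takes place. If $s'=T$, then $W_{I^+}$ is empty. In either case the loss of this expert during $W_I$ is $S_{I^-}+S_{I^+}$, and Lemma~\ref{lm:EW} gives
\[ S_I \le S_{I^-}+S_{I^+}+C(2^{-j}+\delta H)\sqrt{|W_I|\log T}. \]
When $j=H$, the point played in a round $t \in W_I$ is within $2^{-H}+4\delta$ of $\gamma(m_H(t))$. Since $\sum_I \sqrt{|W_I|} \le \sqrt{2^jT}$ at level $j$, we obtain
\begin{align*}
S_{[0,1)} &\le \Lambda(m_H)+5\delta T+C\sqrt{T\log T}\sum_{j<H}(2^{-j}+\delta H)2^{j/2} \\
&\le \Lambda(m_H)+C\big( \sqrt{T\log T}+\delta T \big).
\end{align*}
Now \eqref{eq:first} completes the proof.
\end{proof}

\subsection{Lower bounds}

The usual argument with random signs shows that Theorem~\ref{th:main} cannot be improved.

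\begin{proposition}[Optimality]\label{pr:lower}
For any $T \ge 1$, $0 \le \delta \le D$ and $0 \le \ve \le LD$, there is a compact, geodesic $\delta$-hyperbolic space on which every strategy has
\[ \Reg_T \ge \frac{1}{9}\big\{ LD\sqrt{T}+(\ve+L\delta)T \big\} \]
for some $f_1,\ldots,f_T \in \cC(L,\ve)$.
\end{proposition}

\begin{proof}
Let $\xi_1,\ldots,\xi_T$ be independent uniform signs. In each of the following examples $f_t$ is determined by $\xi_t$, and hence is independent of $p_t$.

(a) Let $X$ be a segment $[o,z]$ of length $D$, and let $f_t$ be $Ld(o,\cdot)$ or $Ld(z,\cdot)$ according to $\xi_t$. Then $\E[f_t(x)] \ge LD/2$ for all $x$, while the better endpoint has total loss $LD(T-|\sum_t \xi_t|)/2$. Thus $\E[\Reg_T] \ge LD\sqrt{T/8}$ by Khintchine's inequality.

(b) Let $X$ be a star with center $o$ and legs of length $D$ indexed by $\sigma \in \{\pm 1\}^T$. Put $f_t:=\ve\xi_t\sigma_t\, d(o,\cdot)/(2D)$ on the leg $\sigma$. This is $L$-Lipschitz and has oscillation at most $\ve$, so it is $\ve$-convex. We have $\E[f_t]=0$, and the tip of the leg $\sigma=-\xi$ shows $\E[\Reg_T] \ge \ve T/2$.

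(c) Let $X$ be the closed ball of radius $\delta/2$ about $o=0$ in $\ell^p(\{\pm 1\}^T)$ with $p=1+1/T$. It is $\delta$-hyperbolic since its diameter is $\delta$, and its geodesics are line segments. The linear function $f_t(x):=(L/2)\xi_t\sum_\sigma \sigma_t x_\sigma$ has norm $(L/2)2^{T/(T+1)} \le L$. Again $\E[f_t]=0$, and the point with the single nonzero coordinate $x_\xi=-\delta/2$ shows $\E[\Reg_T] \ge L\delta T/4$.

Since $\sqrt{8}+2+4<9$, one of the three examples has the required property.
\end{proof}

\begin{remark}[Randomization]
For quasiconvex losses, randomization is necessary even on $[-D,D]$. One of the two functions $-L[\pm x]_+$ vanishes at the point played by a deterministic strategy. If this function is the loss in every round, then $\Reg_T \ge LDT/2$.
\end{remark}

\section{Hyperbolic groups}\label{sc:group}

The examples (b) and (c) above use exponentially many in $T$ competitors. When there are fewer, the linear term can be removed.

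\begin{theorem}[Finitely many competitors]\label{th:finite}
Let $V \subset B$ consist of $N \ge 2$ points. Then there is a strategy such that
\[ \Reg_T(V) \le C\Big\{ LD\sqrt{T}+\sqrt{LD(\ve+L\delta)T\log N} \Big\} \]
for all $f_1,\ldots,f_T \in \cQ(L,\ve)$.
\end{theorem}

\begin{proof}
Let $D=L=1$. If $\ve+\delta \le T^{-1/2}$ or $(\ve+\delta)T \le \log N$, the claim follows from Theorem~\ref{th:main}. Otherwise we normalize as in Section~\ref{sc:reg}, and then $\ve+\delta$ is comparable with $\kappa$ and $\log N \le \kappa T$. If $\kappa>1$, Lemma~\ref{lm:EW} applied to $V$ suffices. Thus we assume $\kappa \le 1$.

Let $K \ge 0$ be the largest integer with $4^{-K} \ge \kappa$. Then $K \le J$ since $\kappa \ge T^{-1/2}$. Besides the strategy of Theorem~\ref{th:main}, we consider a second one. It is given by Lemma~\ref{lm:tree} on $E_1 \times \cdots \times E_K \times V$, and plays the last coordinate. Here $\ell_t(c):=f_t(c_{K+1})$, the functions $b_t^j$ are as before, and
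\[ \eta_j:=\frac{2^{3j/2}}{80\sqrt{T}} \quad (j \le K), \qquad \eta_{K+1}:=\frac{1}{40}\sqrt{\frac{\log N}{\kappa T}}. \]
Combining the two strategies by Lemma~\ref{lm:EW} costs $C\sqrt{T}$. It is therefore enough to show that, for each $u \in V$, one of them satisfies the required bound against $u$.

If $\Lambda(m_j) \le \Lambda(R)-C_1\kappa T$ for some $j \le J$, then the first strategy loses no more than $u$ by \eqref{eq:strong}. Otherwise, \eqref{eq:second} with $m \equiv R$ gives
\[ \sum_t \big\{ \varphi_t(m_j(t))-f_t(u) \big\}^2 \le 4n_j+(2+C_1)\kappa T \qquad (0 \le j \le J). \]
Take $G_1,\ldots,G_K$ from Lemma~\ref{lm:good} with $k=J$, and $G_{K+1}:=\{u\}$. Then \eqref{eq:fluc} holds for $1 \le j \le K+1$ and all $c \in G_1 \times \cdots \times G_{K+1}$. Its right-hand side is at most $C4^{-j}T$ for $j \le K$, and at most $C\kappa T$ for $j=K+1$. By Lemma~\ref{lm:tree}, the loss of the second strategy exceeds that of $u$ by at most
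\[ C\sum_{j=1}^K \bigg\{ \eta_j4^{-j}T+\frac{j2^j}{\eta_j} \bigg\}+C\eta_{K+1}\kappa T+\frac{\log N}{\eta_{K+1}}
 \le C\big( \sqrt{T}+\sqrt{\kappa T\log N} \big). \qedhere \]
\end{proof}

In a finitely generated group we have $\log N=O(D)$ for balls, and the two terms have the same order in $D$ and $T$.

\begin{corollary}[Hyperbolic groups]\label{cr:group}
Let $\Gamma$ be a nontrivial group whose Cayley graph for a finite symmetric generating set $S$ is $\delta$-hyperbolic, and let $V \subset \Gamma$ be a ball of integer radius $D \ge 1$ in the word metric. Consider $L$-Lipschitz losses $f_t:\Gamma \lra \R$ such that $f_t(w) \le (f_t(x) \vee f_t(y))+\ve$ whenever $d(x,w)+d(w,y)=d(x,y)$. Then there is a randomized strategy, playing elements of $V$, with
\[ \Reg_T(V) \le C\sqrt{\Big( 1+\delta+\frac{\ve}{L} \Big)\log(|S|+1)} \cdot LD\sqrt{T}. \]
\end{corollary}

\begin{proof}
Extend $f_t$ affinely over the edges. Looking at the first and last vertices on a geodesic, we see that the extension belongs to $\cQ(L,\ve+L)$. Apply Theorem~\ref{th:finite} with $N \le (|S|+1)^D$. If a point of $B$ is interior to an edge, then both endpoints of the edge are in $V$. We replace the point with a random endpoint having the same expected loss.
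\end{proof}

Exponential weights over $V$ would give only $O(LD^{3/2}\sqrt{T})$. If $\Gamma$ is infinite and $\ve \ge 2L\delta$, the order $LD\sqrt{T}$ is optimal, by Example~\ref{ex:conv}(a) and the argument (a) in the proof of Proposition~\ref{pr:lower}.

\section{A law of large numbers}\label{sc:LLN}

We finally consider independent random losses. Their averages need not converge uniformly, even for convex functions on a tree. On a star with countably many legs, give each leg independently the slope $0$ or $L$ with equal probability. Then, for every $n$, the average of $n$ samples almost surely vanishes on some leg. Nevertheless the minimization problem obeys a law of large numbers. We deduce it from Theorem~\ref{th:main} by the standard online-to-batch conversion \cite{CCG}.

\begin{theorem}[Law of large numbers]\label{th:LLN}
Let $X$ be separable, and let $(f_t)_{t \ge 1}$ be independent, identically distributed random functions in $\cQ(L,\ve)$ such that $f_1(x)$ is an integrable random variable for every $x$. Put $F:=\E[f_1]$.
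\begin{enumerate}[{\rm (i)}]
\item For each $n$, there is a finitely supported probability measure $\nu_n$ on $B$, constructed from $f_1,\ldots,f_n$ without knowledge of their law, such that for every $\alpha \in (0,1)$,
\[ \nu_n(F) \le \inf_B F+C\bigg\{ LD\sqrt{\frac{\log(2/\alpha)}{n}}+\ve+L\delta \bigg\} \]
with probability at least $1-\alpha$.
\item If $f_1 \in \cC(L,\ve)$ almost surely, then on the same event a bound of the same form holds for $F(\beta_n)$, where $\beta_n \in B$ is a point determined by $\nu_n$.
\item Almost surely,
\[ \limsup_{n \to \infty}\bigg| \inf_B \frac{1}{n}\sum_{t=1}^n f_t-\inf_B F \bigg| \le C(\ve+L\delta). \]
\end{enumerate}
\end{theorem}

\begin{proof}
Run the strategy of Theorem~\ref{th:main}(i) with $T=n$. We take as $z_t$ the first admissible point in a fixed dense sequence of $B$, and fix the geodesics to these points beforehand. Then the $p_t$ are supported in a fixed countable set and have measurable weights. Put $\nu_n:=n^{-1}\sum_t p_t$.

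(i) Fix $u \in B$ with $F(u) \le \inf_B F+LD/\sqrt{n}$. The variables $M_t:=p_t(F-f_t)-(F-f_t)(u)$ are martingale differences with $|M_t| \le 4LD$, and
\[ n\{\nu_n(F)-F(u)\} \le \Reg_n+\sum_{t=1}^n M_t. \]
The claim follows from the Azuma--Hoeffding inequality.

(ii) In this case $F \in \cC(L,\ve)$. Apply Theorem~\ref{th:Jensen} to $\nu_n$, with $\delta \vee (D/\sqrt{n})$ in place of $\delta$.

(iii) Let $F_n:=n^{-1}\sum_{t=1}^n f_t$. The classical strong law at the points of a minimizing sequence for $F$ gives $\limsup_n \inf_B F_n \le \inf_B F$. Conversely, the definition of the regret yields
\[ \inf_B F_n \ge \inf_B F+(F_n-F)(o)+\frac{1}{n}\sum_{t=1}^n \big\{ p_t(f_t-F)-(f_t-F)(o) \big\}-\frac{\Reg_n}{n}. \]
The second term on the right tends to $0$ almost surely. So does the third, by the Azuma--Hoeffding inequality for each $n$ and the Borel--Cantelli lemma.
\end{proof}

\begin{example}[Barycenters]
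Let $\delta \le D$, and let $Z_t$ be independent with a law $\mu$ supported in the ball of radius $D/2$ about $o$. Then $f_t:=d^2(Z_t,\cdot)$ belongs to $\cC(5D,10D\delta)$ by \cite[Lemma~3.2]{Obary}, and $\inf_B F=\inf_X F$. Hence, with probability at least $1-\alpha$,
\[ \int_X d^2(\beta_n,z)\,\mu(dz) \le \inf_{x \in X}\int_X d^2(x,z)\,\mu(dz)+C\bigg\{ D^2\sqrt{\frac{\log(2/\alpha)}{n}}+D\delta \bigg\}. \]
That is, $\beta_n$ lies in a barycentric set of $\mu$ in the sense of \cite{Obary}. No boundedness hypothesis on iterates is needed.
\end{example}

We close with two questions which our method leaves open.

\begin{remark}[Further problems]
\begin{enumerate}[(a)]
\item We do not know whether the bound in Theorem~\ref{th:main} can be attained in polynomial time, that is, whether the logarithm in Theorem~\ref{th:poly} can be removed.
\item Lemma~\ref{lm:key} fails in the Euclidean plane. It would be interesting to determine the optimal regret for roughly convex losses on products of hyperbolic spaces, and on spaces satisfying the perturbed $\CAT(0)$-inequality of \cite[Lemma~3.2]{Obary}.
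\end{enumerate}
\end{remark}

\end{document}
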